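# The Leverage Effect in Long Noisy Samples: Minimax Rates When the Drift Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias corrections for the leverage effect rely on long-run averages, and presume that a long sample makes up for noisy volatility estimates. We determine how far this is true when the price and its variance are continuous Itô processes whose coefficients, drifts included, are restricted only by moment bounds. Prices are sampled at a small interval $\delta$ over a span $T\ge1$, with independent noise of standard deviation at most $\sigma\le1$. When the average variance and the average volatility of volatility are bounded away from zero, the minimax error for the leverage correlation is of order

$$\delta^{1/4}+(\sigma^2\delta)^{1/8}\,T^{-1/32}.$$

The same rate holds for the volatility of volatility. For the leverage covariance, $T^{-1/32}$ is replaced by $T^{-1/16}$. The upper and lower bounds match up to constants. They are attained by explicit estimators whose pre-averaging window shrinks as the sample lengthens.

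**Key Words:** Leverage effect, volatility of volatility, market microstructure noise, minimax lower bound, long-span asymptotics, nonlinear filtering.

**JEL Classification:** C14, C22, C58

# 1 Introduction

Stock returns tend to be negatively correlated with changes in volatility, but this correlation is hard to recover from prices. Aït-Sahalia, Fan and Li (2013), henceforth AFL, showed that the natural high-frequency estimate is close to zero. They traced the failure to discretization, smoothing, estimation error and market microstructure noise. Working in the Heston (1993) model, they computed the effect of each source on the population correlation and proposed a correction built from long-run averages.

A population correlation is what an infinitely long sample delivers. It is therefore natural to ask what a sample of span $T$ can deliver, and whether the answer survives outside a parametric model. In a regular parametric model one expects the error to fall like $T^{-1/2}$. With an unspecified drift one might expect little to change, since the drift is usually negligible at high frequency.

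We find that the drift changes the answer substantially. The error due to noise falls like $T^{-1/16}$ for the covariance between returns and volatility changes, and like $T^{-1/32}$ for their correlation. In the second case, halving that term of the rate takes $2^{32}$ times as much data. No estimator does better over our class of models. Both errors level off at order $\delta^{1/4}$, where $\delta$ is the sampling interval.

The closest earlier work keeps the span fixed. Estimators of the leverage effect and of the volatility of volatility were developed by Wang and Mykland (2014), Vetter (2015), Aït-Sahalia et al. (2017), Kalnina and Xiu (2017) and Li, Liu and Zhang (2022). The best rates in this literature are $\delta^{1/4}$ without noise and $\delta^{1/8}$ with noise. Hoffmann (2002) proved a lower bound of order $\delta^{1/4}$ in a parametric volatility model. Liu (2026) found the minimax rates for the leverage covariance and the volatility of volatility under jumps, again on a fixed span and without noise. Laurent, Renò and Shi (2022) study the contribution of the drift to realized variance. Our results give the known jump-free rates at $T=1$. We know of no earlier minimax result for these quantities in which the span and the noise enter jointly.

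The lower bounds rest on two perturbations of one smooth model. The first adds to the variance a small, quickly reverting term driven by the price. Liu (2026) uses a shift of this kind, under the name *drift budget*, and conceals it with jumps. We conceal it with the drift of the price, so that it shows only at time scales where noise dominates. This gives the exponent $1/16$.

The exponent $1/32$ needs a different idea. We add a larger term that is independent of the price shocks, so that its first-order effect on the likelihood averages out. As constructed, this model has drifts that are far too large. We show that they become admissible once the model is projected on a filtration that does not reveal the added term.

Section 2 explains the exponents informally. Section 3 defines the models and estimators, and Section 4 gives the minimax rates. Section 5 examines the assumption on the drift. Section 6 tunes the estimators and Section 7 concludes. All proofs are in the appendix.

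# 2 Motivation: Why a Long Sample Helps So Little

This section is heuristic, and nothing later depends on it.

Suppose that prices are averaged over windows of length $\tau$, and that the resulting variance estimates are differenced over a horizon $h$. Over that horizon the variance moves by about $h^{1/2}$. Its drift contributes $h$, which is a relative bias of $h^{1/2}$.

A price drift of order one that reacts to recent returns can distort the variance measured at scale $\tau$ by $\tau^{1/2}$. This is a relative bias of $(\tau/h)^{1/2}$. The two biases balance at $h=\tau^{1/2}$, where both equal $\tau^{1/4}$.

Lowering the bias therefore requires a shorter window. But the noise-to-signal ratio of an averaged return is

$$\lambda=\sigma^2\delta/\tau^2. \tag{1}$$

The usual pre-averaging window keeps $\lambda$ of order one, and a long sample allows it to grow. An estimated covariance contains one estimated variance, and tolerates $\lambda\approx T^{1/2}$. An estimated volatility of volatility contains two, and tolerates only $\lambda^2\approx T^{1/2}$. Solving for $\tau^{1/4}$ gives the factors $T^{-1/16}$ and $T^{-1/32}$.

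A procedure combining many windows and horizons might escape this tradeoff. Our lower bounds show that none does.

# 3 Data Generating Process and Estimators

## 3.1 Stochastic Volatility Models

The log-price $X$ and its spot variance $\nu\ge0$ satisfy

$$dX_t=b_t\,dt+dM_t,\qquad d\nu_t=a_t\,dt+dM'_t. \tag{2}$$

The drifts are progressively measurable. The processes $M,M'$ are continuous local martingales with

$$d\langle M\rangle_t=\nu_t\,dt,\qquad d\langle M'\rangle_t=q_t\,dt,\qquad d\langle M,M'\rangle_t=\ell_t\,dt.$$

We observe $Z_i=X_{i\delta}+\epsilon_i$ for $0\le i\delta\le T$. The $\epsilon_i$ are independent of each other and of the processes in (2). They have mean zero and variance at most $\sigma^2$.

Let $\mathcal P(A)$ be the class of all such models, on any filtered probability space, with

$$\sup_{t\le T}E(\nu_t^8+q_t^8)\le A,\qquad \frac1T\,E\int_0^T(a_t^8+b_t^8)\,dt\le A. \tag{3}$$

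Each stationary Heston model satisfies (3) for some $A$ that does not depend on $T$.

The quantities of interest are

$$V=\frac1T\int_0^T\nu_t\,dt,\quad L=\frac1T\int_0^T\ell_t\,dt,\quad Q=\frac1T\int_0^Tq_t\,dt,\quad \rho=\frac{L}{\sqrt{VQ}}.$$

We call $L$ the leverage covariance, $Q$ the volatility of volatility and $\rho$ the leverage correlation. In the Heston model, $\rho$ equals the parameter studied by AFL, for every $T$.

## 3.2 Nonparametric Estimators

For two finite sequences, write

$$\{x,y\}=\sum_i(x_{i+1}-x_i)(y_{i+2}-y_{i-1}),$$

where the sum runs over all $i$ for which the terms are defined. The two factors involve different indices, so independent centered errors cause no bias. This is the autocovariance correction of Zhou (1996). We combine it with local averaging, as in Jacod et al. (2009), and apply it first to prices and then to variances.

Choose an integer $k\ge1$ and put

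$$\tau=k\delta,\qquad J=\lceil\tau^{-1/2}\rceil,\qquad h=(J+3)\tau. \tag{4}$$

We always have $\tau\le1/400$, so that $\tau^{1/2}\le h\le2\tau^{1/2}$. The intervals $[j\tau,(j+1)\tau)$ are called *cells*, and the intervals $[ih,(i+1)h)$ are called *blocks*. The estimators use only complete cells and blocks.

Let $\bar Z_j$ be the average observation in cell $j$, and $Z_i^*$ the average in block $i$. Estimate the variance in block $i$ by

$$\hat\nu_i=\frac1{J\tau}\sum_{j=i(J+3)+1}^{i(J+3)+J}(\bar Z_{j+1}-\bar Z_j)(\bar Z_{j+2}-\bar Z_{j-1}).$$

This uses data from block $i$ only. Our estimators are

$$\hat V=\frac{\{\bar Z,\bar Z\}}T,\qquad \hat L=\frac{\{Z^*,\hat\nu\}}T,\qquad \hat Q=\frac{\{\hat\nu,\hat\nu\}}T. \tag{5}$$

# 4 Limits to the Estimation of the Leverage Effect

Define

$$r_L=\delta^{1/4}+(\sigma^2\delta)^{1/8}T^{-1/16},\qquad r_Q=\delta^{1/4}+(\sigma^2\delta)^{1/8}T^{-1/32}.$$

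Throughout, $A\ge A_0$, $0<\delta\le\delta_0$, $0\le\sigma\le1$ and $T\ge1$, where $A_0$ and $\delta_0$ are absolute constants. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $A$. Infima are over all estimators. The lower bounds hold even if the noise is known to be i.i.d. $N(0,\sigma^2)$.

## 4.1 The Leverage Covariance

We begin with the numerator of $\rho$.

**Theorem 1.** *The minimax error for the leverage covariance satisfies*

$$\inf_{\tilde L}\ \sup_{\mathcal P(A)}E|\tilde L-L|\asymp r_L.$$

The second term of $r_L$ is the cost of noise. It falls to the level of the first when $T=(\sigma^2/\delta)^2$. Beyond that span, more data do not improve the rate.

## 4.2 The Volatility of Volatility

AFL observed that estimation error distorts the correlation mainly through its denominator. The denominator remains the harder part after the best possible correction.

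**Theorem 2.** *The minimax error for the volatility of volatility satisfies*

$$\inf_{\tilde Q}\ \sup_{\mathcal P(A)}E|\tilde Q-Q|\asymp r_Q.$$

Here the noise matters until $T=(\sigma^2/\delta)^4$. At $T=1$ the two rates coincide, so a fixed-span analysis cannot reveal the difference.

## 4.3 The Leverage Correlation

A correlation is unstable when its denominator is near zero. We therefore measure the error on the event

$$\mathcal N_\vartheta=\{V\ge1/A,\ Q\ge1/A,\ |\rho|\le\vartheta\}.$$

**Theorem 3.** *Uniformly in $\vartheta\in[r_L,1]$,*

$$\inf_{\tilde\rho}\ \sup_{\mathcal P(A)}E\big[|\tilde\rho-\rho|\,1_{\mathcal N_\vartheta}\big]\asymp r_L+\vartheta\,r_Q.$$

*In particular, the rate is $r_Q$ when $\vartheta=1$.*

A correlation close enough to zero can thus be estimated at the faster rate $r_L$. For correlations of fixed nonzero size, the worst-case rate is $r_Q$.

## 4.4 The Regimes of Aït-Sahalia, Fan and Li

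In AFL's notation, a day has length $\Delta$ and contains $n$ observations. Changes are taken over $m$ days, with $m^2\Delta\asymp1$. In the Heston model, their corrected population correlation equals $\rho$, plus a term linear in $m$ that is removed by regression, plus $o(m\Delta)$.

Their realized volatility regime has $\sigma=0$ and $n\Delta\asymp1$. Then $\delta\asymp\Delta^2$ and $r_Q\asymp m\Delta$. No procedure has error $o(m\Delta)$ uniformly over $\mathcal P(A)$, whatever the span.

Their pre-averaging regime has $n^{1/2}\Delta\asymp1$ and $\sigma^2\asymp\Delta$. Then $\delta\asymp\Delta^3$ and

$$r_Q\asymp\Delta^{3/4}+m\Delta\,T^{-1/32}.$$

A uniform error of $o(m\Delta)$ is now possible if and only if $T\to\infty$.

# 5 The Effect of the Drift

The least favorable drifts have time-averaged moments of every order, bounded uniformly in $\delta$, $\sigma$ and $T$. Theorems 1–3 therefore hold with any larger power in (3), after increasing $A_0$. Bounding the coefficients outright also leaves the exponents unchanged, for polynomially long spans.

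**Proposition 1.** *Fix $\beta>0$ and $N>0$. Restrict $\mathcal P(A)$ to models with $|a|,|b|,q\le A$ and $1/A\le\nu\le A$. If $T\le\delta^{-N}$ and $\delta\le\delta_0(\beta,N)$, the lower bounds of Theorems 1–3 hold over this subclass with the rates multiplied by $\delta^\beta$.*

By contrast, knowing that the price has no drift does help.

**Proposition 2.** *Take $k=1\vee\lceil\sigma\delta^{-1/2}\rceil$, and replace $J$ in (4) by $\lceil(\tau T)^{-1/2}\rceil$. For every model in $\mathcal P(A)$ with $b\equiv0$,*

$$E|\hat L-L|\le C\big(\tau^{1/2}+(\tau/T)^{1/4}\big),$$

*where $C$ depends only on $A$.*

For a fixed noise level this bound is of order $\delta^{1/4}+\delta^{1/8}T^{-1/4}$. The exponent $1/16$ in Theorem 1 is thus due to the unknown expected return.

# 6 Attaining the Bounds

The estimators (5) realize the tradeoff described in Section 2.

**Theorem 4.** *Let $\tau\le1/400$, and let $\lambda$ be given by (1). For every model in $\mathcal P(A)$,*

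$$E|\hat V-V|+E|\hat L-L|\le C\tau^{1/4}\Big(1+\frac{\lambda}{\sqrt T}\Big),\qquad E|\hat Q-Q|\le C\tau^{1/4}\Big(1+\frac{\lambda^2}{\sqrt T}\Big),$$

*where $C$ depends only on $A$.*

This leads to the following procedure, which attains the rates in Theorems 1–3.

1. Compute $\hat V$ and $\hat L$ with $k=1\vee\lceil\sigma\delta^{-1/2}T^{-1/4}\rceil$.
2. Compute $\hat Q$ with $k=1\vee\lceil\sigma\delta^{-1/2}T^{-1/8}\rceil$.
3. Set $\hat\rho=\hat L\big/\sqrt{(\hat V\vee A^{-1})(\hat Q\vee A^{-1})}$, truncated to $[-1,1]$.

The numerator and denominator use different windows, and both windows shrink as $T$ grows. No continuity of $q$ or $\ell$ is needed, because the covariations between estimation errors and volatility shocks telescope in $\hat Q$.

# 7 Conclusions

When the drift is unknown, a long sample reduces the effect of microstructure noise on leverage estimates only very slowly. The exact exponents of the span are $1/16$ for the covariance and $1/32$ for the correlation, and an error of order $\delta^{1/4}$ remains at every span.

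These are worst-case statements. The least favorable drifts fluctuate quickly and depend on $\delta$, $\sigma$ and $T$, so a parametric model such as AFL's excludes them. Any claim of faster convergence must rest on some restriction that does so. We have not determined the sharp constants, and we have not treated jumps or serially dependent noise.

# Appendix

## A Preliminary Results

### A.1 Differences of Local Averages

Let $\mu_i$ be a probability measure on the $i$th complete block, and let $x_i=\int X_t\,\mu_i(dt)$. Then

$$x_{i+1}-x_i=\int\phi_i\,dX,\qquad x_{i+2}-x_{i-1}=\int\Phi_i\,dX, \tag{6}$$

where $\phi_i(t)=(\mu_{i+1}-\mu_i)([t,\infty))$ and $\Phi_i(t)=(\mu_{i+2}-\mu_{i-1})([t,\infty))$. Both weights lie in $[0,1]$, and they have three further properties.

- $\phi_i$ vanishes outside blocks $i$ and $i+1$.
- $\Phi_i$ equals one on those two blocks and vanishes outside blocks $i-1,\dots,i+2$.
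- By telescoping, $\sum_i\phi_i\le1$, with equality on $[3h,T-3h]$.

The same statements hold for $\nu$ in place of $X$, and for cells in place of blocks.

### A.2 The Filtering Equation

We use the following theorem of Fujisaki, Kallianpur and Kunita (1972); see also Liptser and Shiryaev (2001, Chapter 8).

Let $Y_t=\int_0^tH_s\,ds+N_t$, where $N$ is a multivariate Brownian motion for the underlying filtration. Let $\theta_t=\int_0^tf_s\,ds+M^\theta_t$, where $M^\theta$ is a continuous martingale started at zero and $d\langle M^\theta,N\rangle=\gamma\,dt$. Assume that $\sup_tE\theta_t^4+E\int(f^2+|H|^4)\,dt<\infty$. Write $\Pi_t$ for conditional expectation given $(Y_s)_{s\le t}$. Then $I=Y-\int\Pi_sH_s\,ds$ is a Brownian motion for the filtration of $Y$, and

$$\Pi_t\theta_t=\int_0^t\Pi_sf_s\,ds+\int_0^t\big[\Pi_s(\theta_sH_s)-\Pi_s\theta_s\,\Pi_sH_s+\Pi_s\gamma_s\big]\cdot dI_s. \tag{7}$$

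### A.3 Gaussian Mixtures

Write KL for Kullback–Leibler divergence and $\|\cdot\|_F$ for the Frobenius norm. Part (b) below is an instance of the standard second-moment method (Ingster and Suslina, 2003).

**Lemma 1.** *For a symmetric matrix $\Theta$ of operator norm at most $1/2$, let $P_\Theta=N(0,I+\Theta)$.*

*(a) $\mathrm{KL}(P_\Theta\,|\,P_0)\le\|\Theta\|_F^2$.*

*(b) Suppose that $\Theta$ is random and has the same law as $-\Theta$. Let $\Theta'$ be an independent copy and $y=\|\Theta\|_F\|\Theta'\|_F$. Then $\mathrm{KL}(EP_\Theta\,|\,P_0)\le C\,E[y^2e^{2y}]$.*

*Proof.* Part (a) follows from $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

For (b), KL is at most the $\chi^2$ divergence, and a Gaussian integral gives

$$1+\chi^2=E\det(I-\Theta\Theta')^{-1/2}.$$

The matrix $\Theta\Theta'$ has trace norm at most $y$ and operator norm at most $y\wedge\frac14$. Expanding the logarithm,

$$\big|-\tfrac12\log\det(I\mp\Theta\Theta')\mp\tfrac12\operatorname{tr}\Theta\Theta'\big|\le y\wedge y^2.$$

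Averaging over the sign of $\Theta'$ gives

$$1+\chi^2\le E\big[\cosh(y/2)\,e^{y\wedge y^2}\big]\le1+C\,E[y^2e^{2y}].\qquad\square$$

## B Proofs of the Theorems

### B.1 Proof of Theorem 4 and Proposition 2

For an array indexed by cells or blocks, $\xi_i=O(c;p)$ means that the average over $i$ of $E|\xi_i|^p$ is at most $Cc^p$. A superscript $\circ$ marks a statistic computed without noise.

*Step 1: variance estimates.* Let $K_j,\tilde K_j$ be the weights (6) for cell averages. Then $K_j\tilde K_j=K_j$ and $\int K_j\,dt=\tau$. By (3), Hölder's inequality and the Burkholder–Davis–Gundy (BDG) inequality,

$$\int K_j\,dM=O(\tau^{1/2};16),\qquad \int K_jb\,dt=O(\tau;8),$$

and likewise for $\tilde K_j$. Itô's product rule gives

$$\int K_j\,dX\int\tilde K_j\,dX=\int K_j\nu\,dt+\xi_j+O(\tau^{3/2};4).$$

Here $\xi_j=O(\tau;8)$ is an integral against $M$ over cells $j-1,\dots,j+2$.

Let $e_i=(J\tau)^{-1}\sum_j\xi_j$, summed over the indices in $\hat\nu_i$. This is a stochastic integral over block $i$. Splitting $j$ into residue classes modulo 4 and applying Burkholder's inequality gives $e_i=O(J^{-1/2};8)=O(h^{1/2};8)$. Hence

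$$\hat\nu_i^\circ=\int\nu_t\,\mu_i(dt)+e_i+O(h;4),$$

where $\mu_i$ is the probability measure on block $i$ with density $(J\tau)^{-1}\sum_jK_j$.

*Step 2: estimators without noise.* Let $\phi_i,\Phi_i$ be the weights for these measures, and put

$$S_i=\int\phi_i\,dM'+e_{i+1}-e_i,\qquad S_i'=\int\Phi_i\,dM'+e_{i+2}-e_{i-1}.$$

Both are $O(h^{1/2};8)$. The two factors in the $i$th term of $\{\hat\nu^\circ,\hat\nu^\circ\}$ differ from them by $O(h;4)$. There are at most $T/h$ terms, so replacing each term by $S_iS_i'$ changes $\hat Q^\circ$ by $O(h^{1/2})$ in $L^1$.

By the support properties in A.1, the total covariation of these two stochastic integrals is

$$\langle S_i,S_i'\rangle=\int\phi_iq\,dt+\langle e_{i+1},M'\rangle-\langle e_i,M'\rangle.$$

The last two terms telescope, and each has $L^1$ norm $O(h)$ by the Kunita–Watanabe inequality. Thus $T^{-1}\sum_i\langle S_i,S_i'\rangle=Q+O(h)$ in $L^1$.

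The variables $S_iS_i'-\langle S_i,S_i'\rangle$ are $O(h;2)$, and are martingale increments over four consecutive blocks. Their sum divided by $T$ has $L^2$ norm $O((h/T)^{1/2})$. Therefore $E|\hat Q^\circ-Q|\le Ch^{1/2}$.

For $\hat L^\circ$, replace $S_i$ by $\int\phi_i^*\,dM$, where $\phi_i^*$ is the weight for block averages of prices. Its covariation with $S_i'$ is exactly $\int\phi_i^*\ell\,dt$. The same argument gives $E|\hat L^\circ-L|\le Ch^{1/2}$. Summing the product formula of Step 1 over $j$ gives $E|\hat V^\circ-V|\le C\tau^{1/2}$.

*Step 3: noise.* Condition on $X$. The noise averages of different cells are independent, with variance at most $\sigma^2/k=\lambda\tau$. The noise contribution to the $j$th term of $\{\bar Z,\bar Z\}$ is therefore centered, with conditional variance $O(\tau^2(1+\lambda)^2;2)$. Contributions four or more indices apart are independent.

It follows that $\|\hat V-\hat V^\circ\|_2\le C(\tau/T)^{1/2}(1+\lambda)$. It also follows that the variables $\hat\nu_i-\hat\nu_i^\circ$ are conditionally independent and centered, with conditional variance $O(h(1+\lambda)^2;2)$. The noise in $Z_i^*$ has variance at most $\sigma^2\delta/h\le h$.

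Now repeat the argument for blocks. The noise contributions to the terms of $T\hat L$ and $T\hat Q$ are conditionally centered, because the two factors use disjoint blocks. They are $O(h(1+\lambda);2)$ and $O(h(1+\lambda)^2;2)$ respectively, and are conditionally independent at distance four. Hence

$$\|\hat L-\hat L^\circ\|_2\le C(h/T)^{1/2}(1+\lambda),\qquad \|\hat Q-\hat Q^\circ\|_2\le C(h/T)^{1/2}(1+\lambda)^2.$$

Since $h\asymp\tau^{1/2}$, Theorem 4 follows.

*Step 4: zero price drift.* If $b\equiv0$, the remainder in Step 1 vanishes. For the value of $J$ in Proposition 2, $S_i'=O(h^{1/2}+J^{-1/2};8)$. The drift $a$ and the edges contribute $O(h^{1/2})$ to the error of $\hat L$.

Since $\lambda\le1$, the noise in $\hat\nu_i$ has conditional variance $O(J^{-1};2)$, and the noise in $Z_i^*$ has variance at most $\lambda\tau^2/h\le h$. The centered terms of Steps 2 and 3 are then $O(h+(h/J)^{1/2};2)$. This gives

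$$E|\hat L-L|\le C\big(h^{1/2}+(JT)^{-1/2}\big).$$

Substituting $J=\lceil(\tau T)^{-1/2}\rceil$ proves Proposition 2. $\square$

### B.2 Three Models

Keep the cells and blocks of (4), with $\tau\le\delta^{1/2}$. Fix $\vartheta\in[0,1]$ and a perturbation size $\eta$ with

$$h\le\eta\le h^{1/2}.$$

Fix also two smooth functions with bounded derivatives.

- The function $g$ has period 8, with $4\le g\le10$, $|g'|\le1$, and $g'=1$ on $[-1,1]$.
- The function $\chi$ is odd, with $|\chi|\le\frac12$, $0\le\chi'\le1$, and $\chi(x)=x$ for $|x|\le\frac14$.

Put $v=(g-\vartheta^2g'^2-1)^{1/2}$, so that $\sqrt2\le v\le3$.

Let $W,W',B,B'$ be independent Brownian motions, with $W_0$ uniform on $[0,8)$. A complete block starting at $t_0$ is *active* if $W_{t_0}\in[-\frac12,\frac12]$ modulo 8. Outside active blocks, set $D=0$. On an active block, set

$$D_t=\alpha\sin\big(\pi(t-t_0)/h\big)\,(\Xi_t-\Xi_{t_0}),$$

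with the following choices:

- Model 0: $\alpha=0$.
- Model I: $\alpha=\eta$ and $\Xi=B$.
- Model II: $\alpha=\eta^{1/2}$ and $\Xi=W'$.

Next define a continuous process $U$ with $U_0=0$. For each cell draw an independent $G\sim N(0,\tau)$. Measuring time and $U$ from the start of the cell, put

$$U_u=\frac u\tau\,G+(\tau-u)R_u,\qquad R_u=\int_0^u\frac{\sqrt{1+\chi(D_r)}}{\tau-r}\,dB'_r. \tag{8}$$

This is the classical bridge with a randomized endpoint (see Baudoin, 2002), here with a random diffusion coefficient. Its spot variance is $1+\chi(D)$, but its increment over the cell is $G$ regardless of $D$.

Finally, let

$$X_t=-\vartheta\int_0^tg'(W)\,dW+\int_0^tv(W)\,dB+U_t,\qquad \nu_t=g(W_t)+\chi(D_t). \tag{9}$$

Then $d\langle X\rangle=\nu\,dt$, $\frac72\le\nu\le\frac{21}2$ and $q\le2$. The noise is i.i.d. $N(0,\sigma^2)$. In Model 0, $U$ is a Brownian motion, and the drifts are $b=0$ and $a=g''(W)/2$.

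### B.3 The Drifts Are Admissible

**Lemma 2.** *Models I and II each admit a filtration in which the drift of $(X,\nu)$ is $(0,a_t^0)+x_t$. Here $|a^0|\le\sup|g''|/2$, the process $x$ vanishes outside active blocks, and for every $p\ge2$,*

$$\frac1T\,E\int_0^T|x_t|^p\,dt\le C_p(\eta h^{-1/2})^p.$$

*In particular, all three models belong to $\mathcal P(A_0)$ for an absolute constant $A_0$.*

*Proof.* Write $\xi=O_*(c)$ if $\|\xi\|_p\le C_pc$ for all $p<\infty$. Within a block,

$$D_t=O_*(\alpha h^{1/2}),\qquad D_t-D_s=O_*(\alpha|t-s|^{1/2}).$$

If $t$ lies at distance $u$ from the start of its cell, put $\Lambda_t=(1+\log(\tau/(\tau-u)))^{1/2}$. The average of $\Lambda^p$ over a cell is a finite constant depending only on $p$.

We use the standard fact that, on passing to a smaller filtration to which the process is adapted, an integrable drift is replaced by its conditional expectation. Quadratic covariations are unchanged. Filtrations are augmented as usual; up to null sets, this affects only countably many times.

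*Step 1: hiding the endpoints.* Let $\mathbb F$ be generated by $(W,W',B,U)$. Work in one cell, in the notation of (8). If $G$ is known, the drift of $U$ is $(G-U_u)/(\tau-u)$. Put

$$w_u=\frac1{1+\chi(D_u)}-1,\qquad \bar w_u=(\tau-u)\int_0^u\frac{w_r\,dr}{(\tau-r)^2},\qquad \tilde R_u=\frac{U_u}{\tau-u}.$$

Then $1+\bar w_u\ge\frac23$ and $d\tilde R_u=G(\tau-u)^{-2}du+dR_u$.

Given $(W,W',B)$, this is a Gaussian linear model for $G$. The posterior precision is $(1+\bar w_u)/(\tau-u)$, and the posterior mean is $\int_0^u(1+w)\,d\tilde R$ divided by that precision. The $\mathbb F$-drift of $U$, and hence of $X$, is therefore

$$b_u=\frac{\int_0^uw_r\,d\tilde R_r-\bar w_u\tilde R_u}{1+\bar w_u}. \tag{10}$$

We can write $dU=b\,dt+\sqrt{1+\chi(D)}\,d\tilde B$, where $(W,W',B,\tilde B)$ is an $\mathbb F$-Brownian motion by Lévy's theorem.

To bound (10), let

$$\tilde w_u=\bar w_u-\frac u\tau w_u=(\tau-u)\int_0^u\frac{w_r-w_u}{(\tau-r)^2}\,dr=O_*\big(\alpha(\tau-u)^{1/2}\big).$$

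The numerator of (10) equals

$$\frac{w_uU_u}\tau+\tilde w_u\Big(\frac G\tau-R_u\Big)+\int_0^u(w_r-w_u)\,dR_r.$$

The second term is $O_*(\alpha)$, since $R_u=O_*((\tau-u)^{-1/2})$. Given $D$, the third is a Wiener integral, and it is $O_*(\alpha\Lambda)$ because $\int_0^u(u-r)(\tau-r)^{-2}dr\le\Lambda^2$.

Also $w_u/(1+\bar w_u)=-D_u+O_*(\alpha^2h)$ and $U_u=O_*(\tau^{1/2})$. Since $h\asymp\tau^{1/2}$, we obtain

$$b_u=-D_uU_u/\tau+O_*(\alpha\Lambda)=O_*(\alpha h^{-1/2}\Lambda).$$

Let $\zeta_t$ be the increment of $\tilde B$ since the start of the cell. The last bound implies $U_u-\zeta_u=O_*(\alpha h^{1/2}\tau^{1/2})$. Thus

$$b_t=-D_t\zeta_t/\tau+O_*(\alpha\Lambda_t)=O_*(\alpha h^{-1/2}\Lambda_t). \tag{11}$$

By Itô's formula, the $\mathbb F$-drift of $\nu$ is $g''(W)/2+a'$. On an active block,

$$a'_t=a_t^*+O_*(\alpha^2),\qquad a_t^*=\frac{\alpha\pi}h\cos\Big(\frac{\pi(t-t_0)}h\Big)(\Xi_t-\Xi_{t_0})=O_*(\alpha h^{-1/2}). \tag{12}$$

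Outside active blocks, $a'=b=0$. In Model I we have $\alpha=\eta$, so (11) and (12) prove the lemma with the filtration $\mathbb F$.

In Model II we must gain another factor $\alpha$. For the rest of the proof, $\alpha^2=\eta$, so that $h^{1/2}\le\alpha\le h^{1/4}$.

*Step 2: an observation process.* Fix an active block, shift it to $[0,h]$, and condition on $\mathbb F$ at its start. Measure $X$ and $W'$ from their initial values. All bounds below are uniform in this conditioning.

Put $s_t=\alpha\sin(\pi t/h)$, and define

$$d\nu^*=dW+s\,dW'+a^*dt,\qquad dX^*=-\vartheta\,dW+v(W)\,dB+dU,$$

with $\nu^*_0=\nu_0$ and $X_0^*=0$. These processes coincide with $\nu$ and $X$ on the event

$$\mathcal E=\Big\{\sup_{t\le h}|W_t-W_0|\le\tfrac12,\ \sup_{t\le h}|D_t|\le\tfrac14\Big\},\qquad P(\mathcal E^c)\le Ce^{-c/h}.$$

The spot variance of $X^*$ is $n_t=\vartheta^2+v(W_t)^2+1+\chi(D_t)$. It lies in $[3,12]$ and equals $\nu_t^*$ on $\mathcal E$. Let $\omega_t=(n_t-\vartheta^2/(1+s_t^2))^{1/2}$, and define

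$$dY^1=\frac{d\nu^*}{\sqrt{1+s^2}},\qquad dY^2=\frac1\omega\Big(dX^*+\frac{\vartheta\,d\nu^*}{1+s^2}\Big).$$

Computing covariations shows that $Y=\int H\,dt+N$, where $N$ is a planar $\mathbb F$-Brownian motion. Moreover,

$$H_t=O_*(\alpha h^{-1/2}\Lambda_t),\qquad \Big|\frac{d\langle W',N\rangle}{dt}\Big|\le C\alpha,\qquad \frac{d\langle\tilde B,N\rangle}{dt}=(0,\omega_0^{-1})+O_*(h^{1/2}). \tag{13}$$

The process $\nu^*$ is adapted to $Y^1$. Define $\omega^*$ like $\omega$, with $n$ replaced by $\nu^*$ truncated to $[3,12]$. Then

$$\int\omega^*\,dY^2-\int\frac{\vartheta\,d\nu^*}{1+s^2}$$

is adapted to $Y$ and equals $X$ on $\mathcal E$. So $(X,\nu)$ agrees on $\mathcal E$ with a process adapted to $Y$.

*Step 3: hiding the perturbation.* Apply (7) to $\theta=W'$. Since $W'_t=O_*(h^{1/2})$, the integrand is $O_*(\alpha\Lambda)$ by (13). The BDG inequality gives $\Pi_tW_t'=O_*(\alpha h^{1/2})$. Consequently,

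$$\Pi_tD_t=O_*(\eta h^{1/2}),\qquad \Pi_ta_t'=O_*(\eta h^{-1/2}). \tag{14}$$

Next apply (7) to $\theta=D\zeta$ on a single cell, with $\theta=0$ before that cell. Since $\langle D,\zeta\rangle=0$, its drift is $f=\zeta a^*=O_*(\alpha h^{1/2})$. Both $\Pi(\theta H)$ and $\Pi\theta\,\Pi H$ are $O_*(\eta h\Lambda)$. Finally,

$$\gamma=D\,\frac{d\langle\tilde B,N\rangle}{dt}+\zeta s\,\frac{d\langle W',N\rangle}{dt}.$$

By (13) and (14), $\Pi\gamma=O_*(\eta h^{1/2}+\alpha h+\eta h)=O_*(\eta h^{1/2})$. Integrating over a time at most $\tau$ gives

$$\Pi_t(D_t\zeta_t)=O_*(\alpha h^{1/2}\tau+\eta h^{1/2}\tau^{1/2})=O_*(\eta h^{1/2}\tau^{1/2}).$$

Together with (11) and $\alpha\le\eta h^{-1/2}$, this yields

$$\Pi_tb_t=O_*(\eta h^{-1/2}\Lambda_t). \tag{15}$$

*Step 4: the final filtration.* Let $\mathcal G_t$ be generated by $\mathbb F$ at the start of the current block and by $(X,\nu)$ up to time $t$. This is a filtration. It remains to transfer (14) and (15) to it.

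Let $\xi$ be $b_t$ or $a_t'$ divided by $\eta h^{-1/2}\Lambda_t$. Then $\Pi_t\xi=O_*(1)$ and $\xi=O_*(h^{-1/2})$. Put

$$z=E[\xi\,|\,\mathcal G_t],\qquad \psi=\operatorname{sign}(z)\,(|z|\wedge h^{-1})^{p-1},\qquad m_p=E(|z|\wedge h^{-1})^p.$$

By Step 2, $\psi$ agrees on $\mathcal E$ with a function $\psi'$ of $(Y_r)_{r\le t}$ satisfying $|\psi'|\le h^{1-p}$. Since $P(\mathcal E^c)$ is exponentially small, Hölder's inequality gives

$$m_p\le E[\xi\psi]\le E[(\Pi_t\xi)\psi']+C_p\le C_p\big(m_p^{1-1/p}+1\big).$$

Hence $m_p$ is bounded. In addition, $E[|z|^p1_{\{|z|>1/h\}}]\le h^pE|\xi|^{2p}\le C_p$. Thus $z=O_*(1)$.

The lemma follows with $x_t=E[(b_t,a_t')\,|\,\mathcal G_t]$ and $a_t^0=E[g''(W_t)/2\,|\,\mathcal G_t]$, on averaging over $t$. $\square$

### B.4 The Models Are Hard to Distinguish

Let $P_0,P_{\rm I},P_{\rm II}$ denote the joint laws of $W$ and the observations.

**Lemma 3.** *If $k=1$, the three laws are equal. If $k\ge2$ and $\lambda\ge1$, then*

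$$\mathrm{KL}(P_{\rm I}\,|\,P_0)\le CT\lambda^{-2},\qquad \mathrm{KL}(P_{\rm II}\,|\,P_0)\le CT\lambda^{-4}.$$

*Proof.* Reveal $W$, $B$, all the variables $G$, and the noise at cell endpoints. This can only increase the divergence, and the revealed variables have the same law in all three models.

By (8) and (9), what remains in each cell is the vector of values $(\tau-u)R_u$ plus noise, at $u=\delta,\dots,(k-1)\delta$. If $k=1$, nothing remains.

Otherwise, given also $D$, these vectors are independent centered Gaussians with covariance $\sigma^2I+\Gamma(1)+\Gamma(\chi(D))$, where

$$\Gamma(f)_{ij}=(\tau-i\delta)(\tau-j\delta)\int_0^{(i\wedge j)\delta}\frac{f_r\,dr}{(\tau-r)^2}.$$

The map $\Gamma$ is linear and sends nonnegative functions to positive semidefinite matrices. Its entries satisfy $|\Gamma(f)_{ij}|\le\tau\sup|f|$.

Standardize by $\Sigma=\sigma^2I+\Gamma(1)$. The perturbation $\Sigma^{-1/2}\Gamma(\chi(D))\Sigma^{-1/2}$ has operator norm at most $\frac12$. Its Frobenius norm is at most $k\tau\sigma^{-2}\sup|D|=\lambda^{-1}\sup|D|$.

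Collect the $h/\tau$ cells of an active block into one block-diagonal matrix $\Theta$. Then

$$\|\Theta\|_F^2\le\frac h\tau\,\lambda^{-2}\sup|D|^2\le4\lambda^{-2}\alpha^2\Upsilon^2, \tag{16}$$

where $\Upsilon$ is distributed as the maximum modulus of a Brownian motion on $[0,1]$.

In Model I, $D$ is a function of the revealed variables. Lemma 1(a) bounds the divergence by $C(T/h)\lambda^{-2}\eta^2\le CT\lambda^{-2}$.

In Model II, given the revealed variables, the matrices of different active blocks are independent. Each has a symmetric law, because $\chi$ is odd. In Lemma 1(b), (16) gives $y\le4\lambda^{-2}\eta\,\Upsilon\Upsilon'$. Since $\Upsilon$ has Gaussian tails and $\eta$ is small, $E[y^2e^{2y}]\le C\lambda^{-4}\eta^2$. Summing over at most $T/h$ blocks gives $CT\lambda^{-4}$. $\square$

### B.5 Proof of Theorems 1–3

*Upper bounds.* The two windows in Section 6 give $\lambda\le T^{1/2}$ and $\lambda\le T^{1/4}$, with $\tau^{1/4}\le r_L$ and $\tau^{1/4}\le r_Q$ respectively. Theorem 4 then gives the upper bounds in Theorems 1 and 2.

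For positive $x,y$ we have $|\sqrt{xy}-1|\le|x-1|+|y-1|$. Hence, on $\mathcal N_\vartheta$,

$$|\hat\rho-\rho|\le A|\hat L-L|+A\vartheta\big(|\hat V-V|+|\hat Q-Q|\big).$$

This gives the upper bound in Theorem 3.

*Choice of scales.* For small absolute constants $c_0,c_1>0$, take

$$k=1\vee\lfloor c_0\sigma\delta^{-1/2}T^{-1/4}\rfloor\ \text{ in Model I},\qquad k=1\vee\lfloor c_0\sigma\delta^{-1/2}T^{-1/8}\rfloor\ \text{ in Model II},$$

and $\eta=c_1h^{1/2}$. Then $\eta\asymp r_L$ in Model I and $\eta\asymp r_Q$ in Model II.

If $k\ge2$, then $\lambda\ge c_0^{-2}T^{1/2}$ in Model I and $\lambda\ge c_0^{-2}T^{1/4}$ in Model II. By Lemma 3 and Pinsker's inequality, we can fix $c_0$ so that $P_{\rm I}$ and $P_{\rm II}$ are within total variation distance $1/32$ of $P_0$.

*Separation.* Below, $o(1)$ and $o_P$ refer to $\delta\to0$, uniformly in $\sigma$, $T$ and $\vartheta$.

The targets in Model 0 are functions of $W$. They satisfy

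$$4\le V_0\le10,\qquad Q_0=\frac1T\int_0^Tg'(W)^2dt\le1,\qquad L_0=-\vartheta Q_0,\qquad |\rho_0|\le\vartheta/2.$$

Let $F$ be the fraction of $[0,T]$ covered by active blocks. Each complete block is active with probability $1/8$. Hence at least $1/16$ of them are active with probability at least $1/15$. Also $E(F-Q_0)^+\le Ce^{-c/h}$. So, for small $\delta$, the event

$$\Omega_0=\{F\ge1/20,\ Q_0\ge1/30\}$$

has probability at least $1/16$. It depends only on $W$.

In both alternatives, $E|V-V_0|\le C\alpha h^{1/2}=o(\eta)$. At each time, $\chi'(D_t)=1$ except with exponentially small probability.

In Model I, (9) gives $0\le Q-Q_0\le\eta^2$. Up to $o_P(\eta)$, the difference $L-L_0$ is $\eta/T$ times the integral of $v(W_t)\sin(\pi(t-t_0)/h)$ over the active blocks. That quantity lies between $\eta F/2$ and $3\eta$.

In Model II, $L=L_0$ and $Q-Q_0=\eta F/2+o_P(\eta)$.

Thus on $\Omega_0$, outside an event of probability $o(1)$,

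$$\begin{aligned}&\text{Model I:}&&|L-L_0|\ge c\eta,&&c\eta\le|\rho-\rho_0|\le C\eta;\\&\text{Model II:}&&|Q-Q_0|\ge c\eta,&&c\vartheta\eta\le|\rho-\rho_0|\le C\vartheta\eta,\end{aligned} \tag{17}$$

with absolute constants $c,C$. If $\vartheta\ge r_L$ and $c_1$ is small enough, $\mathcal N_\vartheta$ also holds there, in each of the three models.

*Conclusion.* Take one target and one alternative from (17). Let $t_0(W)$ be the value of the target in Model 0, and let $d$ be the lower bound on the separation. For an estimator $\tilde t$, put

$$\Omega_1=\Omega_0\cap\{|\tilde t-t_0(W)|<d/2\}.$$

In Model 0, the error is at least $d/2$ on $\Omega_0\setminus\Omega_1$. In the alternative, it is at least $d/2$ on $\Omega_1$, up to probability $o(1)$. By the total variation bound, these two probabilities sum to at least $\frac1{16}-\frac1{32}-o(1)$.

One of the two risks is therefore at least a constant times $d$. This gives the lower bounds $r_L$ for $L$ and $r_Q$ for $Q$, and both $r_L$ and $\vartheta r_Q$ for $\rho$. $\square$

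### B.6 Proof of Proposition 1

We may assume $\beta<1/2$. Repeat B.5 with $\eta=c_1h^{1/2+\beta}$. Since $\delta^{1/2}\le h\le2\delta^{1/4}$, each separation is multiplied by $h^\beta\ge\delta^\beta$. We still have $h=o(\eta)$, so (17) remains valid. It suffices to modify Models I and II so that their drifts are bounded.

Let $\tilde x=x1_{\{|x|>1\}}$. By Lemma 2 with $p$ large,

$$E\int_0^T|\tilde x_t|^2dt\le C_pTh^{\beta p}=o(1).$$

The spot covariance matrix of $(X,\nu)$ is continuous and adapted. In an active block, its smallest eigenvalue is at least $1/5$ while $|W_t-W_{t_0}|\le\frac12$. Indeed, the contributions of $W$ and $U$ alone dominate a matrix with determinant $1/2$ and trace at most $5/2$.

Let $S$ be the first time that either $\int_0^t|\tilde x|^2$ reaches one, or this eigenvalue reaches $1/10$ within an active block. Then

$$P(S\le T)\le o(1)+C(T/h)e^{-c/h}=o(1).$$

In the filtration of Lemma 2, use Girsanov's theorem to remove the drift $\tilde x$ up to time $S$. Novikov's condition holds by the definition of $S$. The divergence of the old law from the new one is at most $5E\int|\tilde x|^2dt=o(1)$. After $S$, hold $\nu$ constant and continue $X$ as a driftless Brownian motion with that variance.

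The resulting model has coefficients bounded by an absolute constant, and $\frac72\le\nu\le\frac{21}2$. The joint law of $(W,X,\nu)$ on $[0,T]$ has changed by $o(1)$ in total variation. The concluding argument of B.5 therefore applies to it. $\square$

# References

Aït-Sahalia, Y., Fan, J., Laeven, R. J. A., Wang, C. D., and Yang, X. (2017), "Estimation of the Continuous and Discontinuous Leverage Effects," *Journal of the American Statistical Association*, 112, 1744–1758.

Aït-Sahalia, Y., Fan, J., and Li, Y. (2013), "The Leverage Effect Puzzle: Disentangling Sources of Bias at High Frequency," *Journal of Financial Economics*, 109, 224–249.

Baudoin, F. (2002), "Conditioned Stochastic Differential Equations: Theory, Examples and Application to Finance," *Stochastic Processes and Their Applications*, 100, 109–145.

Fujisaki, M., Kallianpur, G., and Kunita, H. (1972), "Stochastic Differential Equations for the Non Linear Filtering Problem," *Osaka Journal of Mathematics*, 9, 19–40.

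Heston, S. (1993), "A Closed-Form Solution for Options with Stochastic Volatility with Applications to Bond and Currency Options," *Review of Financial Studies*, 6, 327–343.

Hoffmann, M. (2002), "Rate of Convergence for Parametric Estimation in a Stochastic Volatility Model," *Stochastic Processes and Their Applications*, 97, 147–170.

Ingster, Y. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009), "Microstructure Noise in the Continuous Case: The Pre-Averaging Approach," *Stochastic Processes and Their Applications*, 119, 2249–2276.

Kalnina, I. and Xiu, D. (2017), "Nonparametric Estimation of the Leverage Effect: A Trade-Off Between Robustness and Efficiency," *Journal of the American Statistical Association*, 112, 384–396.

Laurent, S., Renò, R., and Shi, S. (2022), "Realized Drift," working paper.

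Li, Y., Liu, G., and Zhang, Z. (2022), "Volatility of Volatility: Estimation and Tests Based on Noisy High Frequency Data with Jumps," *Journal of Econometrics*, 229, 422–451.

Liptser, R. S. and Shiryaev, A. N. (2001), *Statistics of Random Processes I: General Theory*, 2nd ed., Springer.

Liu, Y. (2026), "Volatility of Volatility and Leverage Under Infinite-Variation Jumps: A Square-Root Law," arXiv:2612.00542.

Vetter, M. (2015), "Estimation of Integrated Volatility of Volatility with Applications to Goodness-of-Fit Testing," *Bernoulli*, 21, 2393–2418.

Wang, C. D. and Mykland, P. A. (2014), "The Estimation of Leverage Effect with High-Frequency Data," *Journal of the American Statistical Association*, 109, 197–215.

Zhou, B. (1996), "High-Frequency Data and Volatility in Foreign-Exchange Rates," *Journal of Business and Economic Statistics*, 14, 45–52.
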